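\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks[1]

\title{\LARGE \bf Sharp Disturbance Gain Exponents for Best Response Dynamics\\ in Strongly Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how strongly best response dynamics amplify time-varying cost disturbances in a Lipschitz, strongly monotone variational inequality on a compact convex subset of $\R^n$. If the disturbance has a small H\"older norm $\delta$ of order $\sigma\in[0,1]$, the worst asymptotic error is of order $\delta^{\min\{1,1/(2-2\sigma)\}}$, up to an arbitrarily small loss in the exponent when $0<\sigma\le1/2$. Thus a merely bounded disturbance has a square-root gain, and half a derivative is the threshold for a linear gain. The constants depend on the dimension, the condition number and the exponents, but not on the shape of the set. The exponents are sharp already in the plane. For $\sigma<1$ and a sufficiently large fixed condition number, the constants must grow at least exponentially with $n$.
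\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Equilibria of traffic networks, markets and population games are commonly written as variational inequalities \cite{FP,Sandholm}. Best response dynamics seek such an equilibrium by steering the state toward a feasible point of least current cost. They need no projection, and they converge in monotone population games \cite{HS}. Chen, Kizilkale and Arcak \cite{CKA} extended this result to $C^1$ monotone operators on arbitrary compact convex sets. For strongly monotone operators they also proved a form of input-to-state stability \cite{Sontag} under a cost disturbance $\Delta(t)$. Their error bound contains the square root of $\|\Delta\|_\infty$ and a term in $\|\dot\Delta\|_\infty$, so it does not cover switching, quantization or rough measurement noise. This raises two questions: how much regularity of the disturbance is needed, and what is the true gain?

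The perturbation theory of differential inclusions \cite{CLS,BHS} shows that small bounded disturbances have a small effect, but it gives no modulus. Quantitative work has concentrated on the discrete counterpart of the dynamics, the Frank--Wolfe method. Hough \cite{Hough} proved its convergence for monotone operators, with rates on strongly convex sets. Harks \cite{Harks1,Harks2} obtained distance bounds on polytopes that allow oracle errors. When all dimensions are considered together, the worst-case Frank--Wolfe exponent is reported to depend on the condition number \cite{HighDim}. Without strong monotonicity, even fictitious play in matrix games can converge at arbitrarily slow polynomial rates \cite{DP,ALW}. The common obstacle is that a nearly optimal response can lie far from every optimal one. The derivative of the usual Lyapunov function then has no sign, however small the disturbance is.

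Our main contribution is the exact exponent of the asymptotic gain for Lipschitz, strongly monotone operators in every fixed dimension $n\ge2$. For disturbances measured in the H\"older norm of order $\sigma$, it is
\begin{equation}\label{eq:psigma}
p_\sigma=\begin{cases}1/(2-2\sigma),&0\le\sigma\le1/2,\\ 1,&1/2<\sigma\le1.\end{cases}
\end{equation}
We prove the upper bound with exponent $p_\sigma$ when $\sigma=0$ or $\sigma>1/2$, and with every smaller positive exponent otherwise. The bounds involve the feasible set only through its dimension and diameter. A planar example excludes every larger exponent.

Two further results accompany this one. We show that responses which are optimal to within $\rho$ drive the equilibrium gap down to $O(\rho)$, with the same transient $e^{-t}$ as exact responses. The constant depends only on the dimension and the condition number. We also show that dependence on the dimension is unavoidable: for $\sigma<1$ and a sufficiently large condition number, a single sinusoid can be amplified by a factor exponential in $n$.

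The proofs borrow several ideas. Comparing a trajectory with its time shifts is the mechanism of Zames--Falb multipliers \cite{ZF}. Using earlier points as comparators is standard in last-iterate analyses of the subgradient method \cite{SZ}, for which Koren and Segal \cite{KS} asked about the benefit of a fixed dimension. Bounding a path through the geometry of its directions has precedents in the perceptron cycling theorem \cite{BL} and in length estimates for descent curves \cite{MP}. Periodic counterexamples in a lifted dimension appear in \cite{KhS}. The new ingredient is the width inequality of Lemma~\ref{lem:width}, which needs neither a potential nor polyhedral structure.

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:approx} treats approximate best responses. Section~\ref{sec:robust} derives the gains and the lower bounds. Section~\ref{sec:app} gives applications, and Section~\ref{sec:con} concludes.

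\section{PRELIMINARIES}\label{sec:pre}

\subsection{Variational inequalities}

Throughout, $K\subset\R^n$ is compact and convex, with diameter $D>0$.

\begin{defn}[Strongly monotone problem]
A map $F:K\to\R^n$ is $\mu$-strongly monotone, with $\mu>0$, if
\[
\ip{F(x)-F(z)}{x-z}\ge\mu\|x-z\|^2,\quad \forall x,z\in K.
\]
A point $x^*\in K$ solves $VI(K,F)$ if $\ip{F(x^*)}{z-x^*}\ge0$ for all $z\in K$.
\end{defn}

Dividing all costs by $\mu$ does not change best responses. We therefore \emph{assume that $F$ is $1$-strongly monotone and $L$-Lipschitz}, so that $L\ge1$ is the condition number. The solution $x^*$ exists and is unique \cite{FP}. Define the gap functions
\[
G(x,\pi)=\max_{z\in K}\ip{\pi}{x-z},\qquad V(x)=G(x,F(x)).
\]
For $y\in K$ we have $\ip{F(y)}{y-x^*}\ge\|y-x^*\|^2$. Hence $G(y,\pi)\ge\|y-x^*\|^2-\|\pi-F(y)\|\|y-x^*\|$, and
\begin{equation}\label{eq:dist}
\|y-x^*\|\le\sqrt{G(y,\pi)}+\|\pi-F(y)\|.
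\end{equation}

We also need a perturbed form of strong monotonicity. Let $d_0=x-z$ and $u_0=F(x)-F(z)$. If $\|u-u_0\|\le\omega$ and $\|d-d_0\|\le\omega$, then $\ip ud\ge\frac12\|d_0\|^2-3L^2\omega^2$ and $\|u\|^2+\|d\|^2\le4L^2\|d_0\|^2+4\omega^2$. Therefore
\begin{equation}\label{eq:sector}
\|u\|^2+\|d\|^2\le8L^2\big(\ip ud+(2L\omega)^2\big).
\end{equation}

\subsection{Disturbed best response dynamics}

Let $\beta(\pi)=\arg\min_{z\in K}\ip{\pi}{z}$. Following \cite{CKA}, we study
\begin{equation}\label{eq:BRD}
\dot x(t)\in\beta\big(F(x(t))+\Delta(t)\big)-x(t)+\varepsilon(t).
\end{equation}
The cost disturbance $\Delta$ and the dynamics disturbance $\varepsilon$ are bounded and measurable. A \emph{solution} is a locally absolutely continuous $x:[0,\infty)\to K$ that satisfies \eqref{eq:BRD} almost everywhere. The requirement $x(t)\in K$ is the admissibility condition of \cite{CKA}, and it follows from $x(0)\in K$ when $\varepsilon=0$. Solutions need not be unique, and our upper bounds hold for all of them.

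\begin{defn}[Disturbance norms]
Set $\|\Delta\|_0=\|\Delta\|_\infty$ and, for $0<\sigma\le1$,
\[
\|\Delta\|_\sigma=\|\Delta\|_\infty+\sup_{t\ne t'}\frac{\|\Delta(t)-\Delta(t')\|}{|t-t'|^\sigma}.
\]
\end{defn}

We will use John's theorem \cite{John}: if a compact convex set $P$ has dimension $n'\ge1$, then after a translation there is an ellipsoid $E$, centered at the origin of the span of $P$, with $E/n'\subseteq P\subseteq E$.

\section{APPROXIMATE BEST RESPONSE DYNAMICS}\label{sec:approx}

A disturbance can be treated either as an error in the response or as an error in monotonicity. The next definition allows both.

\begin{defn}[Response path]\label{def:path}
Let $\kappa\ge2$, $\rho,h\ge0$ and $\nu\in[1/2,1]$. A \emph{response path} on a time interval starting at $0$ is a Lipschitz curve $y$ in $K$ together with a continuous curve $\pi$ in $\R^n$, such that the following hold. For almost every $t$, the target $s(t)=y(t)+\dot y(t)$ lies in $K$ and
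\begin{equation}\label{eq:H1}
\ip{\pi(t)}{s(t)}\le\min_{z\in K}\ip{\pi(t)}{z}+\rho.
\end{equation}
For $|t-t'|\le1$, the increments $u=\pi(t)-\pi(t')$ and $d=y(t)-y(t')$ satisfy
\begin{equation}\label{eq:H2}
\|u\|^2+\|d\|^2\le\kappa\big(\ip ud+h^2|t-t'|^{2\nu}\big).
\end{equation}
\end{defn}

For a compact interval $J$ of length $|J|$, put
\[
W(J)=\int_J\ \max_{t',t''\in J}\ip{\pi(t')-\pi(t'')}{\dot y(t)}\,dt .
\]
The first lemma turns a one-sided bound on this pairing into a two-sided one. It does not involve $K$.

\begin{lem}[Width inequality]\label{lem:width}
Let $y:J\to\R^n$ be Lipschitz, $\pi:J\to\R^n$ continuous, $\kappa\ge2$ and $\lambda>0$. Suppose that all increments on $J$ satisfy
\[
\|u\|^2+\|d\|^2\le\kappa\big(\ip ud+\lambda|t-t'|\big),
\]
and that $\ip{\pi(t)-\pi(t')}{\dot y(t)}\le\lambda$ for almost every $t\in J$ and all $t'\in J$. Then $W(J)\le C_1\lambda|J|$, where
\[
C_1=2A^{2(4M)^n},\quad M=6\kappa^2,\quad A=48n^3M^{3/2}.
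\]
\end{lem}

\begin{proof}
\emph{Step 1: normalization.}
We may assume $W(J)>0$. Let $P=\operatorname{conv}\pi(J)$, let $w(z)=\max_{p,p'\in P}\ip{p-p'}{z}$, and let $T=W(J)+\lambda|J|$. Introduce the new time $T^{-1}\int(w(\dot y)+\lambda)\,dt$, which is a bi-Lipschitz change of variable onto $[0,1]$. Divide $y$ and $\pi$ by $\sqrt T$, and keep the same symbols for the rescaled objects. There is now a function $\ell\ge0$ with
\[
w(\dot y)+\ell=1\ \text{ on }[0,1],\qquad \int_0^1\ell=\eta:=\frac{\lambda|J|}{T},
\]
for which the hypotheses read
\begin{gather}
\|u\|^2+\|d\|^2\le\kappa\Big(\ip ud+\int_{t'}^t\ell\Big),\quad t'<t,\label{eq:N1}\\
\ip{\pi(t)-p}{\dot y(t)}\le\ell(t),\quad\forall p\in P.\label{eq:N2}
\end{gather}
Extend $y$ and $\pi$ continuously to $\R$ by constants, and extend $\ell$ by zero. Both inequalities remain valid, and \eqref{eq:N1} gives $\operatorname{diam}P\le\sqrt\kappa$. It suffices to prove $\eta\ge1/C_1$.

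Translate $\pi$ so that $E/n\subseteq P\subseteq E$, as in John's theorem. Use orthonormal coordinates along the axes of $E$, whose semi-axes we call $r_1,\dots,r_{n'}>0$. The remaining coordinates of $\pi$ vanish. Since $w(\dot y)\le1$,
\begin{equation}\label{eq:John}
|\pi_k|\le r_k,\qquad|\dot y_k|\le n/r_k,\qquad k\le n'.
\end{equation}
Moreover $-P\subseteq nP$, so $w(z)\le(n+1)\max_{p\in P}\ip{-p}{z}$. Combining this with \eqref{eq:N2} and integrating gives
\begin{equation}\label{eq:start}
\frac1{n+1}\le2\eta+\Big|\int\ip{\pi}{\dot y}\,dt\Big|.
\end{equation}

\emph{Step 2: a frequency inequality.}
Let $Y(\xi)$ and $Q(\xi)$ be the unitary Fourier transforms of $\dot y$ and of the distribution $\dot\pi$. Both are smooth, because $\dot y$ and $\dot\pi$ have compact support. Integration by parts shows that $Q_k/(i\xi)$ differs from the transform of $\pi_k1_{[0,1]}$ by at most $r_k/|\xi|$. By \eqref{eq:John} and Plancherel's theorem,
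\begin{equation}\label{eq:L2}
\|Q_k/\xi\|_{L^2(|\xi|\ge1)}\le3r_k,\qquad\|Y_k\|_{L^2}\le n/r_k .
\end{equation}
Put $m=\|Q\|^2+\|Y\|^2$, $Z=\sum_kQ_k\overline{Y_k}$ and $q=\sum_k|Q_k||Y_k|$, so that $|Z|\le q\le m/2$. For $\Omega>0$ define
\[
f_k(\Omega)=\int_{|\xi|\ge\Omega}\frac{|Q_k||Y_k|}{|\xi|}\,d\xi,\qquad f=\eta+\sum_{k\le n'}f_k .
\]

Take $t'=t-\tau$ in \eqref{eq:N1} and $p=\pi(t-\tau)$ in \eqref{eq:N2}, and integrate over $t\in\R$. The two increments have transforms $Q$ and $Y$ multiplied by $(1-e^{-i\xi\tau})/(i\xi)$. Now average over $\tau>0$ with density $ae^{-a\tau}$, where $a>0$. The averages of this multiplier and of its squared modulus are $1/(a+i\xi)$ and $2/(a^2+\xi^2)$. All integrals converge absolutely, and we obtain
\begin{gather*}
\int\frac{a(m-\kappa\operatorname{Re}Z)}{a^2+\xi^2}\,d\xi\le\frac{\kappa\eta}2,\\
\int\frac{a\operatorname{Re}Z+\xi\operatorname{Im}Z}{a^2+\xi^2}\,d\xi\le\eta .
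\end{gather*}
Consequently,
\[
\int\frac{am}{a^2+\xi^2}\,d\xi\le\frac{3\kappa\eta}2+\int\frac{\kappa|\xi|q}{a^2+\xi^2}\,d\xi .
\]
Choose $a=\kappa\Omega$. The part of the last integral over $|\xi|\le\Omega$ is at most half of the left side. The rest is at most $\kappa\sum_kf_k(\Omega)$. The left side is thus at most $3\kappa f(\Omega)$, which yields
\begin{equation}\label{eq:star}
\int\frac{m(\xi)}{\max\{\Omega,|\xi|\}^2}\,d\xi\le M\,\frac{f(\Omega)}{\Omega}.
\end{equation}

\emph{Step 3: consequences of \eqref{eq:star}.}
Let
\[
g(\Omega)=\int_0^\Omega f=\Omega f(\Omega)+\int_{|\xi|<\Omega}q\,d\xi .
\]
This function increases continuously and strictly to infinity. By \eqref{eq:star},
\begin{equation}\label{eq:g}
\Omega f(\Omega)\le g(\Omega)\le M\Omega f(\Omega).
\end{equation}
Since $g'=f$, it follows that $g(\Omega)\Omega^{-1/M}$ is nondecreasing. For $1\le\Omega\le\Omega'$, the Cauchy--Schwarz inequality and \eqref{eq:L2}--\eqref{eq:g} give
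\begin{gather}
f_k(\Omega)\le\frac n{r_k}\sqrt{\frac{Mf(\Omega)}\Omega}\le\frac{nM\,f(\Omega)}{r_k\sqrt{g(\Omega)}},\label{eq:high}\\
f_k(\Omega)-f_k(\Omega')\le3r_k\sqrt{Mg(\Omega')}.\label{eq:low}
\end{gather}

Next we bound $f(1)$ from below. The integral in \eqref{eq:start} equals
\[
\int\ip{\pi(t)-\pi(t-1)}{\dot y(t)}\,dt+\ip{\pi(0)}{y(1)-y(0)}.
\]
The first term has modulus at most $2g(1)\le2Mf(1)$. For the second, $\|\pi(0)\|\le\sqrt\kappa$, and \eqref{eq:star} gives
\[
\|y(1)-y(0)\|^2\le\int\|y(t)-y(t-2)\|^2dt\le4Mf(1).
\]
If $f(1)\le1$, then \eqref{eq:start} implies $1/(n+1)\le5M\sqrt{f(1)}$. In all cases $f(1)\ge A^{-2}$.

\emph{Step 4: exhausting the coordinates.}
Call the index $k$ \emph{spent} at $\Omega\ge1$ if $r_k\sqrt{g(\Omega)}\ge4n^2M$. It then remains spent at all larger frequencies, and $f_k(\Omega)\le f(\Omega)/(4n)$ by \eqref{eq:high}. If all indices are spent, then $\eta\ge f(\Omega)/2$.

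Otherwise, suppose $f(\Omega)\ge\phi$ with $\phi\in(0,1]$, and let $r$ be the largest semi-axis whose index is not spent. Let $\Omega'\ge\Omega$ be the first frequency at which $r\sqrt g\ge\phi/(12n\sqrt M)$. Let $\Omega''>\Omega'$ be the frequency at which $r\sqrt g=4n^2M$.

Between $\Omega$ and $\Omega'$, each $f_k$ decreases by at most $f(\Omega)/(4n)$. This is clear if $k$ is spent or $\Omega'=\Omega$, and it follows from \eqref{eq:low} otherwise. Hence $f(\Omega')\ge\phi/2$. Also
\[
\frac{\Omega''}{\Omega'}\le\Big(\frac{g(\Om'')}{g(\Omega')}\Big)^M\le\Big(\frac A\phi\Big)^{2M}.
\]
By \eqref{eq:g} and the monotonicity of $g$,
\[
f(\Omega'')\ge\frac{\Omega'f(\Omega')}{M\Omega''}\ge\Big(\frac\phi A\Big)^{2M+1}.
\]
At least one more index is spent at $\Omega''$.

Start from $\Omega=1$ and $\phi=A^{-2}$. As long as $\phi\le A^{-2}$, each step allows us to replace $\phi$ by $\phi^{4M}$. After at most $n$ steps all indices are spent, so $\eta\ge\frac12A^{-2(4M)^n}$.
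\end{proof}

Along a response path, define
\[
v(t)=G(y(t),\pi(t)),\qquad U(t)=v(t)-\int_0^t\ip{\pi}{\dot y}.
\]
We say that $U$ \emph{climbs by $R$} on $[a,b]$ if $U(b)-U(a)=R$. The second lemma limits such climbs. Set
\[
\tau_*=\frac1{8C_1},\quad N=\lfloor(1+2\kappa)^n\rfloor+1,\quad B=8\kappa(24C_1)^N .
\]

\begin{lem}[Climbs]\label{lem:climb}
Suppose that $U$ climbs by $R>0$ on an interval of length $\tau\le\tau_*$. Then it climbs by at least $R/B$ on a subinterval whose length $\tau'\in(0,\tau]$ satisfies
\begin{equation}\label{eq:climb}
R\le B\big(\rho+h^2\tau^\nu(\tau')^{\nu-1}\big).
\end{equation}
\end{lem}

\begin{proof}
For almost every $t$ and all $t'$, we have $v(t)\le\rho-\ip{\pi(t)}{\dot y(t)}$ by \eqref{eq:H1}, and $v(t')\ge\ip{\pi(t')}{y(t')-s(t)}$. Subtracting and using the definition of $U$ gives
\begin{multline}\label{eq:sub}
\ip{\pi(t)-\pi(t')}{\dot y(t)}\le\rho+U(t')-U(t)\\
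+\int_{t'}^t\ip{\pi(t')-\pi(r)}{\dot y(r)}\,dr .
\end{multline}
The integral is at most $W(J)$ whenever $t,t'\in J$.

Let $R_j=(24C_1)^{-j}R$ for $0\le j\le N$. If $R_N<\rho+h^2\tau^{2\nu-1}$, the conclusion holds for the whole interval. Assume the opposite inequality.

Let $a$ be the left endpoint of the interval, and let $b$ be the first later time with $U(b)=U(a)+R$. Let $a_j$ be the last time in $[a,b]$ with $U(a_j)=U(b)-R_j$. Put $J_j=[a_j,b]$ and $\tau_j=|J_j|>0$. These intervals are nested, and $U(b)-R_j\le U\le U(b)$ on $J_j$.

By \eqref{eq:H2} and \eqref{eq:sub}, Lemma~\ref{lem:width} applies on $J_j$ with $\lambda=2R_j+W(J_j)$. Since $C_1\tau_j\le1/8$, we obtain
\begin{equation}\label{eq:Wj}
W(J_j)\le4C_1\tau_jR_j\le R_j/2 .
\end{equation}

Define $u_j=\pi(b)-\pi(a_j)$ and $d_j=y(b)-y(a_j)$. For $j<l$ and almost every $t\in J_l$, inequalities \eqref{eq:sub} and \eqref{eq:Wj} give
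\[
\ip{\pi(t)-\pi(a_j)}{\dot y(t)}\le2R_l-R_j/2 .
\]
Integrate over $J_l$ and add $\int_{J_l}\ip{\pi(b)-\pi}{\dot y}\le4C_1\tau_lR_l$. The result is
\begin{equation}\label{eq:obtuse}
\ip{u_j}{d_l}\le\tau_l\big(6C_1R_l-R_j/2\big)\le-\tau_lR_j/4 .
\end{equation}

Call $l$ \emph{regular} if $\ip{u_l}{d_l}>h^2\tau_l^{2\nu}$. In that case \eqref{eq:H2} gives $\ip{\hat u_l}{\hat d_l}\ge1/\kappa$, where hats denote unit vectors. If $j<l$ are both regular, then $\ip{\hat u_j}{\hat d_l}<0$ by \eqref{eq:obtuse}, so $\|\hat u_l-\hat u_j\|>1/\kappa$. Comparing volumes of balls shows that at most $(1+2\kappa)^n$ indices are regular.

Some two indices $j<l$ in $\{0,\dots,N\}$ are therefore not regular. For these, \eqref{eq:H2} gives $\|u_j\|^2\le2\kappa h^2\tau_j^{2\nu}$ and $\|d_l\|^2\le2\kappa h^2\tau_l^{2\nu}$. By \eqref{eq:obtuse},
\[
R_N\le R_j\le8\kappa h^2\tau_j^\nu\tau_l^{\nu-1}\le8\kappa h^2\tau^\nu\tau_N^{\nu-1}.
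\]
Thus $J_N$ is the required subinterval.
\end{proof}

\begin{thm}\label{thm:path}
Every response path satisfies
\[
v(t)\le e^{-t}v(0)+\rho+C\Theta
\]
in each of the following cases:
\begin{itemize}
\item[(a)] $\nu=1$ and $\Theta=\rho+h^2$;
\item[(b)] $\nu=1/2$, $\pi$ is $\Lambda$-Lipschitz, $\gamma\in(0,1)$ and $\Theta=(\rho+h^2)^{1-\gamma}(D\Lambda)^\gamma$;
\item[(c)] $\nu>1/2$, $\rho=0$ and $\Theta=h^2$.
\end{itemize}
The constant $C$ depends only on $n$ and $\kappa$, on $\gamma$ in (b), and on $\nu$ in (c).
\end{thm}

\begin{proof}
It suffices to work on a bounded time interval. We first show that climbs on intervals of length at most $\tau_*$ are bounded by some $S\le C\Theta$. In case (a) this is \eqref{eq:climb}.

In case (c), put $\gamma=2\nu-1$. In cases (b) and (c), let
\[
S=\sup_{0<b-a\le\tau_*}\frac{(U(b)-U(a))_+}{(b-a)^\gamma}.
\]
In (b), the definition of $U$ gives $|\dot U|\le D\|\dot\pi\|\le D\Lambda$. In (c), $\pi$ is $\nu$-H\"older by \eqref{eq:H2}, hence so is $U$, and $\gamma\le\nu$. Thus $S$ is finite in both cases.

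If $S>0$, choose an interval of length $\tau\le\tau_*$ with climb $R\ge S\tau^\gamma/2$. The subinterval from Lemma~\ref{lem:climb} satisfies
\[
R/B\le S(\tau')^\gamma\le2R(\tau'/\tau)^\gamma .
\]
Hence $\tau'\ge(2B)^{-1/\gamma}\tau$, and \eqref{eq:climb} becomes
\[
R\le B(2B)^{1/\gamma}\big(\rho+h^2\tau^{2\nu-1}\big).
\]
In (c) we conclude that $S\le2R\tau^{-\gamma}\le Ch^2$. In (b) we use $R\le D\Lambda\tau$ to get $S\le2R^{1-\gamma}(D\Lambda)^\gamma\le C\Theta$.

Now let $\tilde U(t)=v(t)+\int_0^tv$. Use $v\le\rho-\ip{\pi}{\dot y}$ and subdivide $[a,b]$ into intervals of length at most $\tau_*$. For all $a<b$,
\[
\tilde U(b)-\tilde U(a)\le S+(S/\tau_*+\rho)(b-a).
\]
Solving for $v$ in terms of $\tilde U$ gives
\begin{multline*}
v(t)=e^{-t}v(0)+e^{-t}\big(\tilde U(t)-\tilde U(0)\big)\\
+\int_0^te^{-r}\big(\tilde U(t)-\tilde U(t-r)\big)\,dr .
\end{multline*}
The weights on the increments have total mass $1$ and mean lag $1-e^{-t}$. Therefore $v(t)\le e^{-t}v(0)+\rho+S(1+1/\tau_*)$.
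\end{proof}

Taking $\pi=F(x)$, $\kappa=8L^2$ and $h=0$ in case (a) gives the following.

\begin{cor}[Approximate best responses]\label{cor:approx}
There is a constant $C_0=C_0(n,L)$ with this property. If $\dot x=s-x$ and $x(0)\in K$, where $s(t)\in K$ minimizes $\ip{F(x(t))}{\cdot}$ over $K$ to within $\rho$, then
\[
V(x(t))\le e^{-t}V(x(0))+C_0\rho .
\]
\end{cor}

The proof gives $C_0\le\exp\big((2L)^{O(n)}\big)$.

\section{ROBUSTNESS ANALYSIS}\label{sec:robust}

We return to \eqref{eq:BRD}. The rough part of $\Delta$ will be charged to $\rho$. Its smooth part and the dynamics disturbance will be charged to $h$.

\begin{thm}[Disturbance gains]\label{thm:gain}
Let $K\subset\R^n$ be compact and convex, and let $F$ be $1$-strongly monotone and $L$-Lipschitz. Every solution of \eqref{eq:BRD} satisfies
\[
\|x(t)-x^*\|\le e^{-t/2}\sqrt{V(x(0))+D\|\Delta\|_\infty}+C\,\Gamma
\]
for each of the following choices of $\Gamma$:
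\begin{itemize}
\item[(a)] $\Gamma=\sqrt{D\|\Delta\|_\infty}+\|\varepsilon\|_\infty$;
\item[(b)] $\Gamma=D^{1-p}(\|\Delta\|_\sigma+\|\varepsilon\|_\infty)^p$, where $0<\sigma\le1/2$ and $0<p<1/(2-2\sigma)$;
\item[(c)] $\Gamma=\|\Delta\|_\sigma+\|\varepsilon\|_\infty$, where $1/2<\sigma\le1$.
\end{itemize}
The constant $C$ depends only on $n$, $L$ and, where they appear, $\sigma$ and $p$.
\end{thm}

\begin{proof}
Write $\dot x=s-x+\varepsilon$, and set
\[
z(t)=\int_0^te^{-(t-r)}\varepsilon(r)\,dr,\qquad y=x-z .
\]
Then $\|z\|\le\|\varepsilon\|_\infty$ and $\|\dot z\|\le2\|\varepsilon\|_\infty$. Also $\dot y=s-y$ and $y(0)=x(0)$, so $y$ stays in $K$.

Split $\Delta=\Delta_1+\Delta_2$, where $\Delta_2$ is continuous and $\|\Delta_2\|_\infty\le\|\Delta\|_\infty$, and put $\pi=F(x)+\Delta_2$. Suppose that the increments of $z$ and of $\Delta_2$ over any time $\tau\le1$ have norm at most $h_0\tau^\nu$. By \eqref{eq:sector}, $(y,\pi)$ is then a response path with
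\[
\kappa=8L^2,\qquad\rho=D\|\Delta_1\|_\infty,\qquad h=2Lh_0 .
\]
Moreover $v(0)\le V(x(0))+D\|\Delta\|_\infty$, and \eqref{eq:dist} gives
\begin{equation}\label{eq:back}
\|x-x^*\|\le\sqrt v+(L+1)\|\varepsilon\|_\infty+\|\Delta_2\|_\infty .
\end{equation}

For (a), take $\Delta_2=0$, $\nu=1$ and $h_0=2\|\varepsilon\|_\infty$, and apply Theorem~\ref{thm:path}(a).

Let $\delta=\|\Delta\|_\sigma+\|\varepsilon\|_\infty$ in the other two cases. For (c), take $\Delta_2=\Delta$, $\nu=\sigma$ and $h_0=2\delta$, and apply Theorem~\ref{thm:path}(c).

For (b), divide states, costs and disturbances by $D$, so that $D=1$. The claim is trivial for $\delta\ge1$ and follows from (a) for $\delta=0$. For $0<\delta<1$, put $r=\delta^{1/(1-\sigma)}$ and $\Delta_2(t)=r^{-1}\int_t^{t+r}\Delta$. Then $\|\Delta_1\|_\infty\le\delta r^\sigma=r$ and $\|\dot\Delta_2\|\le\delta r^{\sigma-1}=1$. The increments of $\Delta_2$ are at most $\min\{\tau,\delta\tau^\sigma\}\le\sqrt{r\tau}$. Since $\delta\le\sqrt r$, we may take $\nu=1/2$ and $h_0=2\sqrt r$. Finally $\|\dot x\|\le2$, so $\pi$ is $3L$-Lipschitz.

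Apply Theorem~\ref{thm:path}(b) with $1-\gamma=2p(1-\sigma)$. It gives
\[
v(t)\le e^{-t}v(0)+Cr^{1-\gamma}=e^{-t}v(0)+C\delta^{2p},
\]
and \eqref{eq:back} completes the proof.
\end{proof}

The exponents cannot be increased, even for the identity operator in the plane. Rapid oscillation along a nearly flat part of the boundary pushes the state steadily away from it.

\begin{thm}[Sharpness]\label{thm:sharp}
Let $n=2$, $F(x)=x$ and $\varepsilon=0$, and let $p_\sigma$ be as in \eqref{eq:psigma}.
\begin{itemize}
\item[(a)] There is an absolute constant $c>0$ such that, for $\sigma\in[0,1/2]$ and every small $\delta>0$, some triangle of diameter $2$ and some $\Delta$ with $\|\Delta\|_\sigma\le\delta$ admit a periodic solution with $\|x(t)-x^*\|\ge c\,\delta^{p_\sigma}$ for all $t$.
\item[(b)] There is a single compact convex set on which, for every $\sigma\in[0,1]$ and $p>p_\sigma$, the ratio $\limsup_{t\to\infty}\|x(t)-x^*\|/\|\Delta\|_\sigma^p$ is unbounded as $\|\Delta\|_\sigma\to0$.
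\end{itemize}
\end{thm}

\begin{proof}
Both sets below contain $0$, so $x^*=0$. For small $w>0$, consider the cost $\pi(t)=(a\sin(t/w^2),\bar s)$. Suppose that its best response $s(t)$ has mean $(0,\bar s)$, with $\bar s\ge w/6$. Let $x$ be the periodic solution of $\dot x=s-x$, and put $\Delta=\pi-x$. Then $x$ solves \eqref{eq:BRD}.

The curve $x$ has mean $(0,\bar s)$, speed at most $D$ and period less than $7w^2$. Hence $\|x-(0,\bar s)\|\le7Dw^2$. It follows that $\|\Delta\|_\infty\le a+7Dw^2$ and $\|\dot\Delta\|_\infty\le aw^{-2}+D$. Interpolating between these bounds, we have for small $w$
\begin{equation}\label{eq:ratchet}
\|x(t)\|\ge w/7,\qquad\|\Delta\|_\sigma\le C(1+aw^{-2})w^{2-2\sigma}.
\end{equation}

For (a), take $K=\operatorname{conv}\{(0,0),(1,w),(-1,w)\}$, $a=4w^2/3$ and $\bar s=2w/3$. An upper vertex is optimal exactly when $|\sin(t/w^2)|\ge1/2$, which is two thirds of the time. Thus $s$ has the required mean, and \eqref{eq:ratchet} proves the claim.

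For (b), let $b(r)=1/\log(1/r)$, with $b(0)=0$. This function is concave on $[0,e^{-2}]$, and $1/b'(r)=r\log^2r$. Take
\[
K=\{z:\ 0\le z_2\le e^{-2},\ |z_1|\le b(z_2)\}.
\]
The best response to any positive multiple of $(w\log^2w\,\sin\theta,1)$ has second coordinate determined by
\[
s_2\log^2s_2=|\sin\theta|\,w\log^2w .
\]
Hence $s_2\le w$, and $s_2\ge w/4$ when $|\sin\theta|\ge1/2$ and $w$ is small. The mean $\bar s$ of $s_2$ lies in $[w/6,w]$, and $s_1$ has mean zero. With $a=\bar s\,w\log^2w$, \eqref{eq:ratchet} gives $\|\Delta\|_\sigma\le Cw^{2-2\sigma}\log^2w$. This settles $\sigma\le1/2$. For $\sigma>1/2$, use the constant disturbance $(0,-\delta)$, which has the rest point $(0,\delta)$.
\end{proof}

We next show that the dimension cannot be removed from the constants. In the following example, a fast disturbance sustains oscillations at many slower frequencies.

\begin{thm}[Exponential amplification]\label{thm:dim}
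For every $\sigma\in[0,1)$ and $p\in(0,1]$ there are $L\ge1$ and $c>0$ with the following property. For each even $n$, there are a compact convex $K\subset\R^n$, a linear $1$-strongly monotone and $L$-Lipschitz $F$, and a nonzero sinusoid $\Delta$, such that \eqref{eq:BRD} with $\varepsilon=0$ has a periodic solution with
\[
\|x(t)-x^*\|\ge c\,2^{cn}D^{1-p}\|\Delta\|_\sigma^p,\quad\forall t .
\]
\end{thm}

\begin{proof}
Fix $\alpha\in(0,1)$ with $(1-\alpha)/2<(1-\sigma)p$. Constants below depend only on $\alpha$. Write $n=2(m+1)$. For $0\le j\le m$ put $c_j=2^{-\alpha j}$, and let $\chi=\sum_jc_j2^{j-m}\le Cc_m$. Define
\begin{align*}
\Phi(\theta)&=\textstyle\sum_jc_j(1-\cos2^j\theta),\\
\Psi(\theta)&=\textstyle\sum_jc_j\sin2^j\theta-\chi\sin2^m\theta .
\end{align*}

We claim that $|\Psi|\le H\Phi$ for some $H=H(\alpha)\ge1$. By periodicity, assume $|\theta|\le4$. If $2^m|\theta|\le1$, the linear terms of $\Psi$ cancel, so $|\Psi|\le Cc_m(2^m\theta)^2$, while $\Phi\ge c_m(2^m\theta)^2/3$. Otherwise let $j$ be the least index with $2^j|\theta|\ge1$. Then $2^j|\theta|\le4$, so $\Phi\ge(1-\cos1)c_j$, while
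\[
|\Psi|\le\sum_{l<j}c_l2^l|\theta|+\sum_{l\ge j}c_l+\chi\le Cc_j .
\]
This proves the claim.

Identify $\R^n$ with $\mathbb C^{m+1}$. Put $\omega_j=2^{j+1}H$ and
\[
s_j(t)=\sqrt{c_j\omega_j}\,e^{i\omega_jt},\qquad x_j(t)=\frac{s_j(t)}{1+i\omega_j}.
\]
Let $K=\operatorname{conv}s(\R)$. Then $x$ is the periodic solution of $\dot x=s-x$, and it lies in $K$. Define
\[
F_j(z)=-\frac{2(H+i)(1+i\omega_j)}{\omega_j}\,z_j,\qquad
\Delta_m=\frac{2i\chi\,s_m}{c_m\omega_m},
\]
and $\Delta_j=0$ for $j<m$. The coefficient of $z_j$ has real part $2(1-H/\omega_j)\ge1$ and modulus at most $L:=6H$. Since $s$ has mean zero, $0\in K$ and $x^*=0$. Direct substitution gives
\begin{multline*}
\ip{F(x(t))+\Delta(t)}{s(t+\tau)-s(t)}\\
=2H\Phi(2H\tau)-2\Psi(2H\tau)\ge0
\end{multline*}
for all $t$ and $\tau$. Thus $s(t)$ is a best response to the disturbed cost, and $x$ solves \eqref{eq:BRD}.

Finally, $\|x(t)\|\ge|x_0(t)|\ge1/C$, whereas
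\[
D\le C2^{(1-\alpha)m/2},\quad\|\Delta\|_\sigma\le C2^{(1-\alpha)m/2-(1-\sigma)m}.
\]
By the choice of $\alpha$, the product $D^{1-p}\|\Delta\|_\sigma^p$ decays exponentially in $m$.
\end{proof}

\begin{rem}
The restriction $\sigma<1$ is necessary. For $C^1$ operators and $\varepsilon=0$, the computation in \cite[Theorem 2]{CKA} gives $\limsup_tG(x,F(x)+\Delta)\le\|\dot\Delta\|_\infty^2/2$. Together with \eqref{eq:dist}, this is a linear gain that does not depend on $n$. A full derivative is therefore the right hypothesis for dimension-free linear gains at all condition numbers. In a fixed dimension, any H\"older order above $1/2$ is enough.
\end{rem}

\section{APPLICATIONS}\label{sec:app}

\subsection{Other learning rules on constrained sets}

The study of learning rules other than the best response on constrained sets is proposed in \cite{CKA}. For strongly monotone problems, every rule that secures a large enough share of the available improvement converges. It need not be continuous, time-invariant or integrable.

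\begin{cor}\label{cor:rel}
Let $\eta=1/(5C_0(n,L))$. Suppose that $\dot x=s-x$, with $x(0)\in K$, $s(t)\in K$ and
\[
\ip{F(x(t))}{x(t)-s(t)}\ge(1-\eta)V(x(t))
\]
for almost every $t$. Then $V(x(t))\le\frac52e^{-t/2}V(x(0))$.
\end{cor}

\begin{proof}
Let $\bar V$ be the maximum of $V(x(t))$ on $[a,a+\log4]$. Apply Corollary~\ref{cor:approx} on this interval with $\rho=\eta\bar V$. It gives first $\bar V\le\frac54V(x(a))$, and then $V(x(a+\log4))\le\frac12V(x(a))$. Iterating proves the claim.
\end{proof}

This margin is the same for all feasible sets in $\R^n$. For large fixed $L$, any such margin must decay at least exponentially with $n$. Indeed, the cycle of Theorem~\ref{thm:dim} with $\sigma=0$ and $p=1/2$ has response error at most $D\|\Delta\|_\infty\le c^{-2}2^{-2cn}V(x)$.

\subsection{Outdated information}

Suppose that agents respond to $F(x(t-\tau(t)))$, where the delay is measurable and $0\le\tau(t)\le\min\{t,\bar\tau\}$. This includes travel times that are published only at irregular instants. The resulting cost disturbance may be discontinuous, but its norm is at most $LD\bar\tau$. Corollary~\ref{cor:approx} gives
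\[
V(x(t))\le e^{-t}V(x(0))+C_0LD^2\bar\tau .
\]

\subsection{Tracking a moving equilibrium}

Let each $F_t$ be $1$-strongly monotone and $L$-Lipschitz on $K$, with solution $x_t^*$. Assume that $\|F_t(z)-F_{t'}(z)\|\le\delta|t-t'|^\sigma$ for all $z\in K$, where $1/2<\sigma\le1$. By \eqref{eq:sector}, any solution of $\dot x\in\beta(F_t(x))-x$ yields a response path with $\rho=0$, $h=2L\delta$ and $\nu=\sigma$. Theorem~\ref{thm:path}(c) and \eqref{eq:dist} give
\[
\limsup_{t\to\infty}\|x(t)-x_t^*\|\le C(n,L,\sigma)\,\delta .
\]
The total drift of the costs need not be small.

\section{CONCLUSIONS AND FUTURE WORK}\label{sec:con}

For Lipschitz, strongly monotone problems in any fixed dimension $n\ge2$, the worst-case gain exponent of best response dynamics is $p_\sigma$. It depends only on the regularity of the disturbance, while the dimension and the condition number enter through the constant.

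Two quantitative gaps remain. For $0<\sigma\le1/2$ we have not decided whether the exponent $p_\sigma$ itself is attained. Also, our upper bounds on the constants are doubly exponential in $n$, whereas the lower bounds are singly exponential. Closing the second gap would determine the margin of error in Corollary~\ref{cor:rel}.

\end{document}
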